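# NOTE ON THE QUADRATIC PENALTY WEIGHT UNDER RANDOM RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

Truemper showed that the quadratic penalty weight $r_0(1+m^{1/2})/(2\epsilon)$ keeps each of $m$ constraints within $\epsilon$ of feasibility if the Lagrangian has a saddle point with multipliers below $r_0$. This weight is exact in the worst case, but we show that it can be lowered greatly when the right-hand sides are random. Let there be $n$ variables, let $k=\min(m,n)$, and let the right-hand sides carry independent Laplace noise of scale $\sigma$. For concave programs, the same implication holds outside an event of probability $\delta$ with the weight
$$\frac{r_0}{4\epsilon}\Big(1+\min\{k,\;1+2k\epsilon/(\sigma\delta)\}^{1/2}\Big).$$
For $m=n$ and small $\delta$ this is optimal up to an absolute constant. For locally Lipschitz data without concavity, the weight $r_0/(2\epsilon)$ lowers the guaranteed probability of success by at most $\delta$ once $\epsilon\le\delta\sigma/k$.

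## Introduction

This note concerns the program
$$\max:\ f(x),\qquad x\in E^n, \tag{1}$$
$$\text{ST}:\ g_i(x)+b_i\ge 0,\qquad i=1,\dots,m. \tag{2}$$
Throughout, $f$ is continuous and the $g_i$ are locally Lipschitz. The program is *concave* if $f$ and all $g_i$ are concave. With the violations $v_i(x)=\max(0,-g_i(x)-b_i)$ and the Euclidean norm $\|\cdot\|$, the quadratic exterior penalty function is
$$C(x,r)=f(x)-r\|v(x)\|^2 .$$
A weight $r$ yields *$\epsilon$-convergence* if $\|v(x^*)\|_\infty\le\epsilon$ for every maximizer $x^*$ of $C(\cdot,r)$.

Fix $r_0>0$. Let $G$ be the set of vectors $b$ for which the Lagrangian
$$L(x,u)=f(x)+u\cdot(g(x)+b)$$
has a saddle point $(x^0,u)$ with $0\le u_i\le r_0$ for all $i$. Thus $x^0$ is feasible, maximizes $L(\cdot,u)$, and satisfies $u\cdot(g(x^0)+b)=0$. We write weights in the form
$$r=h\,r_0/(2\epsilon). \tag{3}$$
The example $f=r_0\sum x_i$, $g_i=-x_i$ shows that $h\ge1$ is necessary, whatever $b$ is. In this normalization, Theorem 1 of Truemper [14] gives $\epsilon$-convergence for $b\in G$ with $h=1+m^{1/2}$.

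Propositions 1 and 2 below show that Truemper's value cannot be lowered if all programs and all $b\in G$ are to be covered, and that concavity gains exactly a factor of two. We therefore ask how many right-hand sides need so large a weight, in the spirit of smoothed analysis [12]. Let $b$ have a density $\rho$, and put
$$k=\min(m,n),\qquad \kappa=\int\|\nabla\rho(b)\|_\infty\,db. \tag{4}$$
Independent Laplace components of scale $\sigma$ have $\kappa=1/\sigma$. Independent normal components of variance $\sigma^2$ have $\kappa\le(2\ln 2m)^{1/2}/\sigma$.

The main result, Theorem 2, concerns concave programs. It shows that, outside an event of probability $\delta$, the condition $b\in G$ implies $\epsilon$-convergence for all weights from
$$\frac{r_0}{2\epsilon}+r_0\Big(\frac{\kappa k}{8\delta\epsilon}\Big)^{1/2} \tag{5}$$
upward. The size of the problem thus disappears from the term of order $1/\epsilon$. Theorem 1 gives a weaker bound without concavity, and Theorem 3 gives a lower bound that matches Theorem 2 for Laplace noise. The penalty function is unchanged, and one maximization is used.

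Earlier work is of two kinds. A priori estimates in the Euclidean norm, as in Lan and Monteiro [6], give violations of order $\|u\|/r$, which again contains $m^{1/2}$ when only $r_0$ is known. Related estimates for other smooth penalties are due to Pinar and Zenios [9] and to Li, Grigas and Atamtürk [7]. Goyens and Grapiglia [5] treat the complexity of the quadratic penalty method under a regularity condition on the constraints.

Asymptotic results give $2rv\to u$ at regular solutions [4], and regularity is generic for smooth data [13]. They show that $h$ may tend to $1$ as $\epsilon\to0$, but they do not say a priori how small $\epsilon$ must be. I know of no earlier estimate like (5), or of a matching lower bound.

## Fixed Right-Hand Sides

This section settles the worst case and collects the facts from duality that are needed later. Put $t=1/(2r)$. Let
$$d(y)=\sup_x\,[f(x)+y\cdot g(x)]\quad\text{for } y\ge0,$$
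and $d(y)=+\infty$ otherwise. The function $d$ is closed and convex. It is proper if $G\ne\emptyset$, which we assume from now on.

For $t>0$, let $y(t,b)$ be the unique minimizer of $d(y)+b\cdot y+t\|y\|^2/2$. It is characterized by
$$-(b+ty)\in\partial d(y). \tag{6}$$
The following lemma is standard; compare [11].

**Lemma 1.** *Let $(x^0,u)$ be a saddle point of $L$, and let $x^*$ maximize $C(\cdot,r)$. Then $-b\in\partial d(u)$, and*
$$\|r\,v(x^*)\|_\infty\le\tfrac12(\|u\|_\infty+\|u\|). \tag{7}$$
*For every $t>0$, the vector $y=y(t,b)$ satisfies*
$$\|y\|\le\|u\|,\qquad \|y\|_\infty\le\tfrac12(\|u\|_\infty+\|u\|). \tag{8}$$
*If the program is concave, then $v(x^*)=t\,y(t,b)$ for $t=1/(2r)$.*

*Proof.* For $y'\ge0$,
$$d(y')\ge d(u)+(y'-u)\cdot g(x^0)\ge d(u)-(y'-u)\cdot b,$$
which is the first claim.

Write $v=v(x^*)$. The saddle point gives $f(x^*)\le f(x^0)+u\cdot v$, while $C(x^*,r)\ge f(x^0)$. Hence $\|rv\|^2\le u\cdot rv$. Monotonicity of $\partial d$ and (6) give $\|y\|^2\le u\cdot y$. So both $rv$ and $y$ lie in the ball with center $u/2$ and radius $\|u\|/2$. This proves (7) and (8).

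Now let the program be concave, and put $y=2rv$. The penalty term is a nondecreasing differentiable function of $g(x)$, with gradient $y$ at $g(x^*)$. Compare $x^*$ with $x^*+\theta(x-x^*)$, use concavity, and let $\theta\downarrow0$. This shows that $x^*$ maximizes $f+y\cdot g$. Moreover $g(x^*)+b+v\ge0$, with equality in the components where $y_i>0$. Thus, for $y'\ge0$,
$$d(y')\ge d(y)+(y'-y)\cdot g(x^*)\ge d(y)-(y'-y)\cdot(b+v),$$
which is (6). Q.E.D.

Inequality (7) contains Truemper's theorem.

**Proposition 1.** *If $h<1+m^{1/2}$, there is a program with $n=1$ and $0\in G$ for which (3) does not yield $\epsilon$-convergence at $b=0$.*

*Proof.* Let $u=r_0(1,\dots,1)$ and $a=(r_0/2r)(1+m^{1/2},1,\dots,1)$, so that $u\cdot a=r\|a\|^2$. Take $g(x)=-xa$ and $f(x)=(u\cdot a)\min(x,x^2)$. Then $(0,u)$ is a saddle point. The point $x=1$ maximizes $C$, and it violates the first constraint by $a_1>\epsilon$. Q.E.D.

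For concave programs the exact weight depends on how far single right-hand sides can be moved without leaving $G$. Let $e_j$ be the $j$th unit vector.

**Proposition 2.** *Let the program be concave, let $w\ge0$, and suppose that $b-we_j\in G$ for each $j$. Then (3) yields $\epsilon$-convergence whenever*
$$h\ge h_*=\frac12\left[1+\Big(\frac{m\epsilon+w}{\epsilon+w}\Big)^{1/2}\right].$$
*No smaller $h$ works for all such programs.*

*Proof.* Note that $t=\epsilon/(hr_0)$ and $h_*(h_*-1)=(m-1)\epsilon/[4(\epsilon+w)]$. Let $y=y(t,b)$, and let $u$ be a multiplier vector for $b-we_j$ with $u_i\le r_0$. Monotonicity of $\partial d$ gives $(u-y)\cdot(ty+we_j)\ge0$, so
$$(y_j-r_0)(ty_j+w)\le t\sum_{i\ne j}y_i(u_i-y_i)\le t(m-1)r_0^2/4 .$$
If $ty_j>\epsilon$, then $y_j>hr_0$, and this inequality forces $h(h-1)<h_*(h_*-1)$. That is impossible for $h\ge h_*$.

For $h<h_*$, take $b=0$, $g(x)=-x$, $u=r_0(1,\dots,1)$ and $\lambda=r_0(h_*,\frac12,\dots,\frac12)$. Let
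$$f(x)=\min\{u\cdot(x+we_1),\ \lambda\cdot(x+we_1)\}.$$
Then $u$ is a supergradient of $f$ at each $-we_j$, so $-we_j\in G$. Since
$$(u-\lambda)\cdot(t\lambda+we_1)=r_0w(h_*-1)(h_*/h-1)\ge0,$$
the vector $\lambda$ is a supergradient at $t\lambda$. Hence $t\lambda$ maximizes $C$, and its first violation is $\epsilon h_*/h>\epsilon$. Q.E.D.

For $w=0$ this is half of Truemper's weight.

## Random Right-Hand Sides

In this section $b$ is random and concavity is not required. We shall need

**Assumption 1.** *The density $\rho$ of $b$ has integrable weak first derivatives, so that $\kappa$ of (4) is finite.*

The components of $b$ need not be independent. The set $G$ is a projection of a closed set, and hence is Borel. An event is said to have probability at least $p$ if it contains a Borel set that does.

**Lemma 2.** *For almost every $b\in G$, the multiplier vector $u=u(b)$ is unique, has at most $k$ positive components, and equals $\lim_{t\downarrow0}y(t,b)$.*

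*Proof.* The solutions $u$ of $-b\in\partial d(u)$ form the set $\partial d^*(-b)$, where $d^*$ is the conjugate of $d$. A convex function is differentiable at almost every point of its domain [10, Theorem 25.5]. So this set is almost everywhere a singleton or empty, and $u(b)=\nabla d^*(-b)$ is a Borel function.

By (8), $y(t,b)$ is bounded as $t\downarrow0$. By (6) and the closedness of $\partial d$, each of its limit points belongs to $\partial d^*(-b)$.

Finally, a locally Lipschitz image of $E^n$ in $E^{n+1}$ has measure zero. So for almost every $b$, no point makes $n+1$ constraints active. Complementary slackness completes the proof. Q.E.D.

**Theorem 1.** *Let Assumption 1 hold and let $0<\delta<1$. Then (3), with*
$$h=\min\{\,1+k^{1/2},\ \max(1,\kappa k\epsilon/\delta)\,\},$$
*yields $\epsilon$-convergence with probability at least $P(G)-\delta$.*

*Proof.* If $h=1+k^{1/2}$, use (7) and Lemma 2.

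Otherwise, discard from $G$ the null set of Lemma 2, and define $S_s(z)=z-s\,u(z)$ for $z\in G$ and $0\le s\le t$. Monotonicity of $\partial d$ gives $(u(z)-u(z'))\cdot(z-z')\le0$. Hence $S_s$ does not decrease distances; this is Minty's observation [8]. Its inverse is therefore nonexpansive and does not increase Lebesgue measure. So, for Borel $\psi\ge0$,
$$\int_G\psi(S_sz)\,dz\le\int_{S_sG}\psi(b)\,db. \tag{9}$$

We claim that $\epsilon$-convergence holds at every $b\in S_tG$. Let $b=z-tu$, where $(x^0,u)$ is a saddle point for $z$, and measure violations with respect to $b$. Every $x$ satisfies $f(x)\le f(x^0)+u\cdot(v(x)-tu)$, so
$$C(x,r)\le f(x^0)-\frac t2\|u\|^2-\frac1{2t}\|v(x)-tu\|^2 .$$
Since $v(x^0)\le tu$, we also have $C(x^0,r)\ge f(x^0)-t\|u\|^2/2$. Thus every maximizer has $v=tu$, and $tr_0=\epsilon/h\le\epsilon$. This proves the claim.

Suppose that $\rho$ is smooth. Use (9) twice, together with $\|u(z)\|_1\le kr_0$:
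$$P(S_tG)\ge\int_G\rho(S_tz)\,dz\ge P(G)-kr_0\int_0^t\!\!\int_G\|\nabla\rho(S_sz)\|_\infty\,dz\,ds\ge P(G)-\kappa kr_0t .$$
Mollification does not increase $\kappa$, so the inequality between the outer terms holds for every $\rho$ in Assumption 1. Finally, $\kappa kr_0t=\kappa k\epsilon/h\le\delta$. Q.E.D.

This weight never exceeds Truemper's. It attains the least possible value $r_0/(2\epsilon)$ as soon as $\epsilon\le\delta/(\kappa k)$.

## Concave Programs

This section shows that concavity replaces the factor $\kappa k\epsilon/\delta$ of Theorem 1 by its square root. It also bounds the probability of failure on $G$ itself, for all larger weights at once.

One could try to verify the hypothesis of Proposition 2 one constraint at a time, as in the gap arguments of Beier and Vöcking [1]. A union bound would then cost a factor $m$. Instead we follow the largest component of $y(t,b)$ as $t$ grows, and integrate by parts in $b$. The use of a smoothed maximum is familiar from the study of Gaussian maxima [2].

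Put $M_t(b)=\max_i y_i(t,b)$ for $t>0$, and $M_0(b)=\max_i u_i(b)$ for $b\in G$.

**Lemma 3.** *Let Assumption 1 hold. Let $\varphi\ge0$ be a bounded measurable function on the real line with compact support, and put*
$$\Phi(s)=\int_{-\infty}^s\varphi,\qquad \chi(s)=\int_{-\infty}^s\varphi^2 .$$
*Then, for every $T>0$,*
$$E\Big[1_G\sup_{0<t\le T}\big(\Phi(M_t)-\Phi(M_0)\big)^2\Big]\le\frac{kr_0^2}{2}\int_0^T\!\!\int\chi(M_t(b))\,\|\nabla\rho(b)\|_\infty\,db\,dt. \tag{10}$$

*Proof.* We first derive a differential equation for $y$. Let $y=y(t,b)$ and $y'=y(t',b')$. By (6) and monotonicity,
$$t\|y-y'\|\le\|b-b'\|+|t-t'|\,\|y'\| .$$
So $y$ is locally Lipschitz in $(t,b)$, and globally Lipschitz in $b$ for fixed $t$. By Rademacher's theorem [3] it is differentiable almost everywhere.

The map $y(t,\cdot)$ is the gradient of the concave function $b\mapsto\min_y[d(y)+b\cdot y+t\|y\|^2/2]$. Hence $H=-D_by$ is symmetric and positive semidefinite almost everywhere. By (6), $y(t+s,\,b-sy)=y$ for small $|s|$. Differentiation at $s=0$ gives
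$$\partial_t y=-Hy\qquad\text{almost everywhere.} \tag{11}$$
In particular $\partial_t\|y\|^2=-2y^THy$. By Lemma 2, for almost every $b\in G$,
$$\int_0^T y^THy\,dt\le\tfrac12\|u\|^2\le\tfrac12kr_0^2. \tag{12}$$

It suffices to prove (10) for continuous $\varphi$, with the maximum replaced by
$$N(y)=\beta^{-1}\ln\sum_i e^{\beta y_i}.$$
Indeed, $N$ tends uniformly to the maximum as $\beta\to\infty$. Also, $L^2$ approximation of $\varphi$ on a fixed interval makes $\Phi$ and $\chi$ converge uniformly.

The function $N$ is convex, and $p=\nabla N(y)$ is a probability vector. Put $Q=\varphi(N(y))^2\,p^THp\ge0$. By (11) and the Cauchy–Schwarz inequality for $H$,
$$|\partial_t\Phi(N(y))|=\varphi(N(y))\,|p^THy|\le Q^{1/2}(y^THy)^{1/2}.$$
Integrate in $t$ and use (12). For almost every $b\in G$,
$$\sup_{0<t\le T}\big(\Phi(N(y(t,b)))-\Phi(N(u))\big)^2\le\frac{kr_0^2}{2}\int_0^TQ\,dt. \tag{13}$$

To bound the mean of $Q$, fix $t$ and consider the bounded Lipschitz vector field
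$$W(b)=\chi(N(y(t,b)))\,\nabla N(y(t,b)).$$
Both $H$ and $\nabla^2N$ are positive semidefinite, so
$$-\operatorname{div}W=Q+\chi(N(y))\operatorname{tr}\big(\nabla^2N(y)\,H\big)\ge Q .$$
Integration by parts and $\|p\|_1=1$ give, for almost every $t$,
$$\int Q\rho\,db\le\int W\cdot\nabla\rho\,db\le\int\chi(N(y))\,\|\nabla\rho\|_\infty\,db. \tag{14}$$
Integrating (13) over $G$ against $\rho$ and inserting (14) proves the lemma. Q.E.D.

We can now prove the main theorem.

**Theorem 2.** *Let the program be concave, let Assumption 1 hold, and let $0<\delta<1$. Put*
$$r_\epsilon=\frac{r_0\,(1+\mu^{1/2})}{4\epsilon}.$$
*Let $F$ be the event that $b\in G$ but some weight $r\ge r_\epsilon$ fails to yield $\epsilon$-convergence.*

*(a) If $\mu=\min\{k,\ 1+2\kappa k\epsilon/\delta\}$, then $P(F)\le\delta$.*

*(b) Suppose in addition that $\|\nabla\rho\|_\infty\le\rho/\sigma$ almost everywhere and that $\delta\le1/4$. If $\mu=\min\{k,\ 1+4k\epsilon\sigma^{-1}\ln(1/\delta)\}$, then $P(F)\le\delta+P(b\notin G)$.*

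*Proof.* Put $h=(1+\mu^{1/2})/2$, $T=\epsilon/(hr_0)$ and $\tau=hr_0$. Then $h(h-1)=(\mu-1)/4$ and $T=1/(2r_\epsilon)$. By Lemma 1, the event $F$ implies
$$b\in G\quad\text{and}\quad M_t(b)>\tau\ \text{ for some } t\le T. \tag{15}$$
If $\mu=k$, then (15) has probability zero by (8) and Lemma 2. So assume $\mu<k$.

(a) Let $\varphi$ be the indicator function of $[r_0,\tau]$. On $G$ we have $\Phi(M_0)=0$, and under (15) the supremum in (10) equals $(\tau-r_0)^2$. Since $\chi\le\tau-r_0$, Lemma 3 gives
$$P(F)\le\frac{\kappa kr_0^2T}{2(\tau-r_0)}=\frac{\kappa k\epsilon}{2h(h-1)}=\delta .$$

(b) Let $\ell=kr_0^2T/\sigma$. Take $\varphi(s)=e^{(s-\tau)/(2\ell)}$ on $[r_0,\tau]$ and $\varphi=0$ elsewhere. Then $\zeta=\varphi(r_0)$ satisfies
$$\zeta^2=\exp[-h(h-1)\sigma/(k\epsilon)]=\delta .$$
Direct integration gives $\chi=\ell\,[(\Phi/2\ell+\zeta)^2-\zeta^2]\le\ell$. Put $Y=\sup_{0<t\le T}\Phi(M_t)/(2\ell)$. For $t\le T$,
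$$\chi(M_t)\le\ell\,(Y^2+2\zeta Y)\le\ell\,(2Y^2+\delta).$$
Use this bound on $G$, and the bound $\chi\le\ell$ off $G$. Then (10) yields
$$4\ell^2E[1_GY^2]\le\frac{\ell^2}{2}\Big(2E[1_GY^2]+\delta+P(b\notin G)\Big).$$
Hence $E[1_GY^2]\le(\delta+P(b\notin G))/6$. Under (15) we have $Y=1-\zeta\ge1/2$, and the claim follows. Q.E.D.

The weight in part (a) is at most (5), and at most half of Truemper's weight. Part (b) applies to Laplace and logistic noise. It shows that a logarithm of $1/\delta$ is enough when the saddle point hypothesis itself holds with probability $1-\delta$.

## Sharpness of the Estimates

In this section a lower bound is proved for every distribution of $b$ whose components have size $\sigma$. The example is a minimum of affine functions with random intercepts. It relies on the familiar rule for the minimum of independent exponential variables, often called the Gumbel-max trick.

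**Theorem 3.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $b$ be any random vector with $E|b_i|\le\sigma$ for all $i$, and let $1\le h\le c\,m^{1/2}$. Then there is a concave program with $n=m$ and $g(x)=-x$ for which (3) yields $\epsilon$-convergence with probability at most*
$$P(G)-c\,\min\{1,\ m\epsilon/(\sigma h^2)\}. \tag{16}$$

*Proof.* By scaling $f$ we may take $r_0=1$, so that $t=\epsilon/h$. Let $q=m-1$ and write $x=(x_1,x')$. For an absolute constant $\alpha_0\in(0,1)$ chosen below, put
$$K=h/\alpha_0,\qquad\theta=\max\{K\sigma,\ tq/\alpha_0\},\qquad \eta=\frac{tq}{\theta}=\alpha_0\min\Big\{1,\frac{q\epsilon}{\sigma h^2}\Big\}.$$
Taking $c\le\alpha_0/2$ ensures that $q\ge m/2$ and $K^2\le q$.

For $a\in\{0,1\}^q$, let the $\xi_a$ be independent standard exponential variables, independent of $b$. Define
$$\ell_a(x)=a\cdot x'+\theta\ln\xi_a,\qquad \ell_*(x)=Kx_1-\theta\sum_{i\ge2}\ln(1+e^{-x_i/\theta}),$$
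and let $f$ be the minimum of $\ell_*$ and all the $\ell_a$. Then $f$ is concave, nondecreasing and Lipschitz.

*The distribution of the pieces.* Condition on $b$. Put
$$Z=\prod_{i\ge2}(1+e^{-b_i/\theta}),\qquad p_i=\frac1{1+e^{b_i/\theta}}\quad(i\ge2),$$
so that $\nabla\ell_*(b)=(K,p)$. The variables $Y_a=Ze^{\ell_a(b)/\theta}$ are independent and exponential. Their rates $e^{-a\cdot b'/\theta}/Z$ sum to one.

Hence their minimum $Y$ is standard exponential. The minimizing index, denoted $\hat a$, is independent of $Y$ and has independent components with means $p_i$. Given $Y$ and $\hat a$, the gap to the second smallest $Y_a$ is exponential with rate at most one. Put
$$\gamma=\frac{\ell_*(b)-\ell_{\hat a}(b)}\theta=\frac{Kb_1}{\theta}-\ln Y,\qquad D=\frac{\hat a\cdot(\hat a-p)}q\in[0,1].$$
Given $b$, these two variables are independent, and $\gamma$ has density $Ye^{-Y}\le1$.

Say that there is a *near tie* if $\ell_a(b)\le\ell_{\hat a}(b)+tq$ for some $a\ne\hat a$. Given $Y$, this has probability at most $Y(e^\eta-1)\le2\eta Y$. Since $Y^2e^{-Y}\le1$,
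$$P(\text{near tie and }-2\eta\le\gamma\le\eta)\le6\eta^2. \tag{17}$$
If $\gamma\ge0$, then $(0,\hat a)$ is a supergradient of $f$ at $b$, and so $b\in G$.

*Consequences of $\epsilon$-convergence.* Since $f$ is nondecreasing and Lipschitz, $C$ has a maximizer $z\ge b$. It has the form $z=b+ty$, where $y$ is a supergradient of $f$ at $z$. Thus $y$ is a convex combination of the gradients of the pieces active at $z$. Let $\alpha$ be the coefficient of $\nabla\ell_*(z)$. Then $y_1=\alpha K$ and $y'\in[0,1]^q$.

Suppose that $\epsilon$-convergence holds. Then $\alpha\le\alpha_0<1$, so some $\ell_a$ is active at $z$. From $\ell_a(z)\le\ell_*(z)$ and the concavity of $\ell_*$,
$$\theta\gamma\ge\ell_*(b)-\ell_a(b)\ge t\,[(a-p)\cdot y'-\alpha K^2]. \tag{18}$$
In every case this gives $\gamma\ge-2\eta$.

If there is no near tie, then $\ell_{\hat a}$ is the only affine piece active at $z$, because $t|(a-\hat a)\cdot y'|\le tq$ for all $a$. In that case $\|y'-\hat a\|_\infty\le\alpha$, and (18) gives $\gamma\ge\eta(D-2\alpha_0)$.

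Combine these facts with (17) and the bound on the density of $\gamma$. With probabilities taken over both $b$ and $\xi$,
$$P(G)-P(\epsilon\text{-convergence})\ge P(0\le\gamma<\eta D)-2\alpha_0\eta-6\eta^2. \tag{19}$$

*The main term.* By Markov's inequality, with probability at least $1/2$ we have both $|b_1|\le4\sigma$ and $\sum_{i\ge2}|b_i|\le4q\sigma$. Fix such a $b$.

Since $|Kb_1/\theta|\le4$, the density of $\gamma$ on $[0,1]$ is bounded below by a positive absolute constant. At least half of the indices $i\ge2$ have $|b_i|\le8\sigma\le8\theta$. So
$$E[D\mid b]=\frac1q\sum_{i\ge2}p_i(1-p_i)$$
is also bounded below by a positive absolute constant.

It follows that $P(0\le\gamma<\eta D)\ge c_1\eta$, where $c_1\in(0,1)$ is absolute and does not depend on $\alpha_0$. Choose $\alpha_0=c_1/16$. Since $\eta\le\alpha_0$, the right side of (19) is at least $c_1\eta/2$. Some fixed value of $\xi$ achieves at least this difference, and (16) follows for small enough $c$. Q.E.D.

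**Corollary 1.** *Let $b$ have independent centered Laplace components of scale $\sigma$, and let $\delta<c$. Consider the values of $h$ such that, for every concave program with $n=m$, the probability that $b\in G$ but (3) fails to yield $\epsilon$-convergence is at most $\delta$. Their infimum is, up to absolute constant factors,*
$$\min\Big\{m^{1/2},\ 1+\Big(\frac{m\epsilon}{\sigma\delta}\Big)^{1/2}\Big\}.$$

*Proof.* Theorem 2(a), with $\kappa=1/\sigma$, gives the upper bound. Any admissible $h$ is at least $1$. If also $h\le cm^{1/2}$, then (16) forces $h^2\ge cm\epsilon/(\sigma\delta)$. Q.E.D.

For normal noise, the same argument determines $h$ within a factor of order $(\ln2m)^{1/4}$. Theorem 3 with $h=1$ also shows that the range $\epsilon\le\delta\sigma/k$ in Theorem 1 has the best possible order for Laplace noise, large $m=n$ and small $\delta$. For nonconcave programs and larger $\epsilon$, a gap remains between Theorems 1 and 3.

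To see the size of the gain, take a concave program with $m=n=10^4$, Laplace noise, $\epsilon=10^{-6}\sigma$ and $\delta=0.01$. Truemper's estimate has $h=101$, while Theorem 2 has $h<1.37$. This gain depends on the right-hand sides being uncertain on a scale well above the tolerance. For an arbitrary fixed $b$, Propositions 1 and 2 show that it is not available.
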